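# A Complexity Threshold for Deontic Action Logic with Finite Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Maibaum gave PSPACE bounds for the deontic action logic DPL in two settings: a fixed vocabulary, and a vocabulary that may be extended freely. We determine how far these bounds reach under the semantics stated in their paper. When the vocabulary is part of the input, satisfiability is NEXPTIME-complete. It remains so when a formula of length $N$ is allowed $2\log_2N-O(1)$ fresh actions, and it becomes PSPACE-complete at $2\log_2N+5$. We also locate, up to an additive constant, the threshold for approximating the number of fresh actions that a formula needs. The lower bounds rest on the semantic condition I.2, and survive every weakening of it that still excludes almost maximal chains of events. If I.2 is replaced by the bare requirement that each atom denotes at most one event, satisfiability is in PSPACE even with the vocabulary as input.

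## 1 Introduction

Boolean operators on actions tend to make modal logics expensive: Boolean modal logic is NEXPTIME-complete [11], whereas **K** is PSPACE-complete [10]. The deontic action logic DPL of Castro and Maibaum [5, 6] has these operators, together with strong and weak permission, over a finite vocabulary of primitive actions. Satisfiability depends on the vocabulary, since actions that do not occur in a formula create further ways of executing those that do.

In [7], Castro and Maibaum give PSPACE bounds for satisfiability over a fixed vocabulary and for *global* satisfiability, that is, satisfiability over some vocabulary. For the second problem they add as many fresh actions as the existential degree of the formula. Two improvements suggest themselves. One would like a polynomial-space procedure that receives the vocabulary along with the formula. One would also like to add only about as many actions as the formula needs, because each of them roughly doubles the number of atoms on which a tableau branches.

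In this paper we show that both improvements are impossible unless PSPACE = NEXPTIME, and we find where the impossibility ends. Let $\mathsf{fr}(\varphi)$ be the least number of fresh actions with which $\varphi$ is satisfiable, and let $N$ be the length of $\varphi$. Logarithms have base 2. Our main result, theorem 7, concerns the problem of distinguishing $\mathsf{fr}(\varphi)\le k_1$ from $\mathsf{fr}(\varphi)>k_2$, where $k_1\le k_2$ are efficiently computable functions of $N$. Put
$$\tau=\log N+\log\min\Big\{N,\binom{k_1}{\lfloor k_1/2\rfloor}\Big\}.$$
The problem is PSPACE-complete if $k_2\ge\tau+5$, and NEXPTIME-complete if $k_2\le\tau-C_1$, for an absolute constant $C_1$. For $k_1=k_2$ the threshold lies at $2\log N$, and for $k_1=0$ it lies at $\log N$. Theorem 6 gives a version in which no additive constant is lost.

The source of hardness is condition **I.2** of [7, Definition 1]. It says that, when an event is generated by two or more actions, their parallel execution yields that event alone. This is stronger than the consequence that the tableaux use, namely that each atom denotes at most one event. We work with the definition as stated. Under it the two PSPACE bounds of [7] are true, but the calculus is incomplete and the existential degree does not bound $\mathsf{fr}(\varphi)$. Under the weaker condition our NEXPTIME lower bounds for satisfiability do not apply.

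Section 2 recalls the logic. Section 3 gives a decision procedure and an encoding of circuits, both independent of I.2. Section 4 contains the main construction, which turns two-prover proofs into formulae. In section 5 we derive the complexity results and give two small examples. We close with some remarks.

## 2 Background

A vocabulary is a finite set $\Delta$ of primitive actions, together with an unlimited supply of propositions. Action terms and formulae are given by
$$\alpha::=a\mid\alpha\sqcap\alpha\mid\alpha\sqcup\alpha\mid\overline\alpha\mid\emptyset\mid\mathbf U,$$
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf P(\alpha)\mid\mathsf P_{\mathsf w}(\alpha)\mid[\alpha]\varphi\mid\alpha=_{act}\alpha.$$
The other connectives and $\langle\alpha\rangle$ are abbreviations. The *length* of $\varphi$ is the number of nodes of its syntax tree, action terms included. We write $Pr(\varphi)$ for the set of primitive actions in $\varphi$, and call all other actions *fresh*.

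**Definition 1 (prestructures).** A *prestructure* over $\Delta$ consists of a set of worlds, a non-empty set $\mathcal E$ of events, transitions $w\xrightarrow{e}w'$ with at most one $w'$ for each $w$ and $e$, a set of permitted events at each world, and an interpretation $\mathcal I$. The latter maps propositions to sets of worlds and primitive actions to sets of events. The *profile* of an event is $\mathsf{pf}(e)=\{a\in\Delta\mid e\in\mathcal I(a)\}$.

Action terms are evaluated in the Boolean algebra of subsets of $\mathcal E$, so membership of $e$ in $\mathcal I(\alpha)$ depends only on its profile. At a world $w$:

- $[\alpha]\varphi$ holds if $\varphi$ holds after every transition from $w$ along an event of $\mathcal I(\alpha)$;
- $\mathsf P(\alpha)$ holds if every event of $\mathcal I(\alpha)$ is permitted at $w$, and $\mathsf P_{\mathsf w}(\alpha)$ holds if some is;
- $\alpha=_{act}\beta$ holds if $\mathcal I(\alpha)=\mathcal I(\beta)$.

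A prestructure *satisfies* $\varphi$ if $\varphi$ holds at one of its worlds.

**Definition 2 (structures [7]).** A *structure* is a prestructure such that:

- **I.1** $|\mathcal I(a)\setminus\bigcup_{b\ne a}\mathcal I(b)|\le1$ for each $a\in\Delta$;
- **I.2** if $e\in\mathcal I(a)\cap\mathcal I(b)$ with $a\neq b$, then $\bigcap\{\mathcal I(c)\mid c\in\Delta,\ e\in\mathcal I(c)\}=\{e\}$;
- **I.3** $\mathcal E=\bigcup_{a\in\Delta}\mathcal I(a)$.

In terms of profiles, I.1 says that no one-element profile is used twice, I.3 says that profiles are non-empty, and I.2 says that
$$|\mathsf{pf}(e)|\ge2\ \text{ and }\ \mathsf{pf}(e)\subseteq\mathsf{pf}(e')\quad\text{imply}\quad e=e'.$$

Consider a prestructure with non-empty profiles. We call it *atomic* if distinct events have distinct profiles, and an *antichain prestructure* if distinct events have incomparable profiles. Every antichain prestructure is a structure, and every structure is atomic.

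*Local satisfiability* asks, given $\Delta$ and $\varphi$, whether a structure over $\Delta$ satisfies $\varphi$. We let $\mathsf{fr}(\varphi)$ be the least $k$ such that this is so when $\Delta$ consists of $Pr(\varphi)$ and $k$ fresh actions, or $\infty$ if there is no such $k$. Every larger $k$ also works, since an extra action can be interpreted as empty.

### 2.1 Related Logics and Techniques

Lutz and Sattler [11] proved the NEXPTIME-hardness of Boolean modal logic, whose complement gives access to all worlds. The complement of DPL is relative, and for such Boolean combinations Tobies [17] proved a PSPACE bound even in the presence of counting. Our lower bounds have a different source: all worlds share one set of events, and I.2 constrains this set as a whole. Recent algebraic work on deontic action logics [1] starts from Segerberg's logic, which has no action modalities. We know of no earlier lower bound for satisfiability in DPL beyond PSPACE.

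Several of our ingredients are borrowed. The tree formulae and the recursive decision procedure follow Ladner [10], and the selection of witnesses follows [7]. The upper bounds on $\mathsf{fr}$ are elementary uses of Berger's code [4], and serve here to show that the lower bounds are tight. Choosing at random from short lists of answers is a standard argument for label cover [2]; see [3, 9] for recent work on list assignments. The use of the Sauer–Shelah lemma to obtain a short list from one excluded pattern per tuple appears in work on membership comparable sets [15].

## 3 Reasoning over Prestructures

Let $\mathsf{mult}(\varphi)$ be the least $d\geq1$ such that $\varphi$ is satisfied by a prestructure over $Pr(\varphi)$ with at most $d$ events of each profile, or $\infty$ if there is none. Our first theorem shows that this quantity is easy to compute.

**Theorem 1.** *Let $\varphi$ be a formula of length $N$ over $\Delta$.*

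*(a) If some prestructure satisfies $\varphi$, then $\mathsf{mult}(\varphi)\le N$.*

*(b) Given $d\le N$ and oracle access to a family $F\subseteq2^\Delta$, one can decide in space polynomial in $N+|\Delta|$ whether $\varphi$ is satisfied by a prestructure over $\Delta$ with all profiles in $F$ and at most $d$ events of each profile.*

**Proof.** (a) Discard the fresh actions, and let $G$ be the set of profiles that then occur. Keep the worlds and the valuation, and take $G\times\{1,\dots,N\}$ as the new set of events, where $(S,i)$ has profile $S$.

At each world choose a witnessing event for every subformula that is a false $[\alpha]\psi$, a false $\mathsf P(\alpha)$ or a true $\mathsf P_{\mathsf w}(\alpha)$. At most $N$ events are chosen. Map them injectively to new events with the same profiles, which inherit their transitions and permission status at that world. Every other new event gets no transition, and gets the permission status of some old event with its profile.

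The chosen witnesses survive. Each new transition, permitted event or non-permitted event has an old counterpart with the same profile and, for transitions, the same target. Equations depend only on $G$. By induction, all subformulae keep their truth values.

(b) Let $T$ consist of the action terms in $\varphi$ and their complements. For $Z\subseteq T\times T$, let $\mathcal E_Z$ be the set of pairs $(S,i)\in F\times\{1,\dots,d\}$ such that the profile $S$ falls under $\alpha\sqcap\beta$ for no $(\alpha,\beta)\in Z$.

We claim that it suffices to consider the event sets $\mathcal E_Z$. Given a prestructure $M$ of the required kind, put $Z=\{(\alpha,\beta)\in T\times T\mid\mathcal I(\alpha\sqcap\beta)=\emptyset\}$, and identify the events of $M$ with members of $\mathcal E_Z$. Add the remaining members, without transitions. Permit a new event at $w$ exactly when it falls under some $\alpha\in T$ such that $\mathsf P(\alpha)$ holds at $w$ in $M$.

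False equations, false strong permissions and true weak permissions keep their witnesses. True strong permissions stay true by construction. A true equation $\alpha=_{act}\beta$ stays true because $(\alpha,\overline\beta),(\overline\alpha,\beta)\in Z$. Finally, let $\mathsf P_{\mathsf w}(\beta)$ be false at $w$. Then $(\alpha,\beta)\in Z$ whenever $\alpha\in T$ and $\mathsf P(\alpha)$ holds at $w$, so no newly permitted event falls under $\beta$. The transitions are unchanged, and the claim follows.

We cycle through all $Z$ with $\mathcal E_Z\ne\emptyset$. For each we use a procedure $\mathrm{Test}(j,X)$, where $X$ is a set of required truth values for subformulae of modal depth at most $j$. The procedure searches for a truth assignment to all such subformulae that meets $X$ and respects $\neg$ and $\to$. It also searches for a witness in $\mathcal E_Z$, falling under $\alpha$, for each false $[\alpha]\psi$, false $\mathsf P(\alpha)$ and true $\mathsf P_{\mathsf w}(\alpha)$. It succeeds if the following hold.

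1. Each equation is assigned the value it has in $\mathcal E_Z$.
2. No event is required to be both permitted and non-permitted. An event must be permitted if it falls under a true strong permission or witnesses a true weak one. It must be non-permitted if it falls under a false weak permission or witnesses a false strong one.
3. $\mathrm{Test}(j-1,X_e)$ succeeds for each event $e$ chosen to witness a false box. Here $X_e$ requires $\psi$ to be false for every false $[\alpha]\psi$ witnessed by $e$, and $\psi'$ to be true for every true $[\beta]\psi'$ such that $e$ falls under $\beta$.

By induction on $j$, the test succeeds exactly when $X$ is met at a world of a prestructure with event set $\mathcal E_Z$. A successful run describes such a prestructure, in the form of a tree. Conversely, a world supplies the choices, and boxes with the same witness share a successor because transitions are deterministic.

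We call the test with the modal depth of $\varphi$, requiring $\varphi$ to be true. Each call stores polynomially many bits, conditions 1 and 2 are checked by enumerating the events, and the recursion has depth at most $N$. ∎

Taking $d=1$ and $F=2^\Delta\setminus\{\emptyset\}$ shows that satisfiability in atomic prestructures is in PSPACE, even when $\Delta$ is part of the input.

The *family of profiles* is much harder to control, because a formula can make it record the outputs of a circuit. Let $\mathcal C$ be a Boolean circuit of fan-in two, with three input strings $r,y,s$ of total length $u$. It has an output $ok$, and an output $o_a$ for each action $a$ in a set $A$. Its size $|\mathcal C|$ includes the outputs. Put
$$S(r,y,s)=\{a\in A\mid o_a(r,y,s)=1\}.$$
A *strategy* is a map $\sigma$ from strings $r$ to strings $y$ such that $ok(r,\sigma(r),s)=1$ for all $r,s$. We write $F(\sigma)$ for the family of all sets $S(r,\sigma(r),s)$.

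**Theorem 2.** *From $\mathcal C$ and a unary $d\ge1$ one can compute in polynomial time a formula $\varphi$ of length $O(|\mathcal C|+d+u^2)$, with $Pr(\varphi)=A\cup\{g_0,g_1\}$ for two further actions $g_0,g_1$, such that:*

*(a) For every strategy $\sigma$, the formula is satisfied by a prestructure whose events are exactly one with profile $\{g_0\}$, one with profile $\{g_1\}$, and $d$ with profile $S$ for each $S\in F(\sigma)$.*

*(b) If a prestructure over $Pr(\varphi)$ satisfies $\varphi$, then there is a strategy $\sigma$ such that each $S\in F(\sigma)$ is the profile of at least $d$ of its events.*

**Proof.** We use propositions $p_1,\dots,p_u$ for the bits of $r,y,s$, in this order, one proposition for each gate, and propositions $z_1,\dots,z_{d+1}$. Let $\mathit{Def}$ state that each gate has the value determined by its inputs. Put
$$\begin{aligned}\theta_u={}&\mathit{Def}\wedge ok\wedge[g_0\sqcup g_1]\bot\wedge\bigwedge_{a\in A}\big((o_a\to[\overline a]\bot)\wedge(\neg o_a\to[a]\bot)\big)\\&\wedge\bigwedge_{j=1}^d\langle\mathbf U\rangle(z_j\wedge\neg z_{j+1})\wedge[\mathbf U]\bigwedge_{j=1}^d(z_{j+1}\to z_j).\end{aligned}$$
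The first line forces every outgoing transition to have the profile computed by the circuit. The second forces $d$ distinct successors, and hence, by determinism, $d$ distinct events.

Let $\chi_i$ be $\langle g_0\rangle\top$ if $p_i$ is a bit of $y$, and $\langle g_0\rangle\neg p_i\wedge\langle g_1\rangle p_i$ otherwise. For $i=u,\dots,1$ put
$$\theta_{i-1}=\chi_i\wedge\bigwedge_{j<i}\big((p_j\to[\mathbf U]p_j)\wedge(\neg p_j\to[\mathbf U]\neg p_j)\big)\wedge[\mathbf U]\theta_i,$$
and let $\varphi=\theta_0$. The length is as stated.

(a) Take as worlds the prefixes of the strings $r\,\sigma(r)\,s$, where $p_j$ is true if the $j$th bit exists and equals 1. A bit $b$ of $r$ or $s$ is appended along the event with profile $\{g_b\}$. A bit of $y$ is appended along the event with profile $\{g_0\}$. At a complete string, evaluate the gates, and let the $j$th event with profile $S(r,\sigma(r),s)$ lead to a new leaf where $z_1,\dots,z_j$ are true and the other $z$'s are false. Then $\theta_i$ holds at every prefix of length $i$.

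(b) Start at a world where $\theta_0$ holds. For each $r$, the diamonds in the $\chi_i$ lead to a world satisfying $\theta_{|r|}$ whose first bits spell $r$. Follow $|y|$ further diamonds, and let $\sigma(r)$ be the value of $y$ in the world reached. From that world, for every $s$, we reach a world that satisfies $\theta_u$ and spells $r\,\sigma(r)\,s$. So $\sigma$ is a strategy, and the required events exist. ∎

## 4 Chains and Language Extension

Given $\varphi$, we split each profile into its *trace* $\mathsf{pf}(e)\cap Pr(\varphi)$ and its *tag* $\mathsf{pf}(e)\setminus Pr(\varphi)$. Tags have no effect on the truth of $\varphi$. Their only role is to make I.1–I.3 hold.

An *$(m,d)$-chain* in a prestructure is a sequence $S_0\subsetneq\dots\subsetneq S_{m-1}$ with $|S_0|\ge2$, each member of which is the profile of at least $d$ events. We write $B(k)=\binom{k}{\lfloor k/2\rfloor}$. By Sperner's theorem [16], this is the largest size of an antichain of subsets of a $k$-element set.

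**Theorem 3.** *Let $\varphi$ have length $N$ and $n$ primitive actions.*

*(a) If $\mathsf{fr}(\varphi)\le k$, then $\mathsf{mult}(\varphi)\le2B(k)$.*

*(b) If $\mathsf{mult}(\varphi)$ is finite, then $\mathsf{fr}(\varphi)\le\log(N\cdot\mathsf{mult}(\varphi))+4$.*

*(c) If an atomic prestructure over $Pr(\varphi)$ satisfies $\varphi$, then $\mathsf{fr}(\varphi)\le\lceil\log n\rceil$.*

*(d) If every prestructure over $Pr(\varphi)$ that satisfies $\varphi$ has an $(m,d)$-chain, then $\mathsf{fr}(\varphi)\ge\log(md)$.*

**Proof.** (a) In a structure with $k$ fresh actions, consider the events with a given trace. Those whose profiles have at least two elements have pairwise incomparable tags, so there are at most $B(k)$ of them. At most $\max\{1,k\}\le B(k)$ have one-element profiles. Now discard the tags.

(b) Let $d=\mathsf{mult}(\varphi)$, so that $d\le N$, and let $k=\lceil\log(Nd)\rceil+3$. Then $n+k+1\le3N+5\le8N$, and therefore $2^k\ge d(n+k+1)$.

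Take $k$ fresh actions. For $j=k,k-1,\dots,1$, cut their $j$-element subsets into blocks of $d$ sets, discarding at most $d-1$ sets. This gives at least
$$\frac{2^k-1-k(d-1)}{d}\ge n+1$$
blocks. Number them from 0 in the order in which they were produced. In a prestructure witnessing $\mathsf{mult}(\varphi)=d$, give the events with trace $S$ distinct tags from block $|S|$.

Suppose that the new profile of $e$ is contained in that of $e'$. The trace of $e$ is then no larger than that of $e'$, so its tag is no smaller. Hence the tags are equal and lie in the same block. The traces therefore have the same size and are equal, so $e=e'$. Tags are non-empty, and we have an antichain prestructure.

(c) Write $n-|S|\in\{0,\dots,n-1\}$ with $\lceil\log n\rceil$ bits, and tag the event with trace $S$ by the set of positions holding a 1. Suppose that the profile with trace $S$ is contained in the profile with trace $S'$. Then $S\subseteq S'$ and $n-|S|\le n-|S'|$, so $S=S'$.

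(d) Take a structure with $k$ fresh actions that satisfies $\varphi$. Discarding its tags reveals $md$ events with pairwise comparable traces of size at least two. By I.2 their tags are distinct, so $2^k\ge md$. ∎

Thus long chains are costly. We now construct formulae for which it is hard to tell whether chains can be avoided altogether, or whether a chain of a prescribed length must occur. We use two published results.

- **Two-prover proofs (Feige and Lovász [8]).** For each $L\in\mathrm{NEXPTIME}$ there are a polynomially bounded length $\ell=\ell(|x|)$, polynomial-time functions $Q_0(x,r),Q_1(x,r)\in\{0,1\}^\ell$, and a polynomial-time predicate $\mathit{Acc}(x,r,y_0,y_1)$, where $r,y_0,y_1\in\{0,1\}^\ell$, with the following property. Say that provers $\Pi_0,\Pi_1:\{0,1\}^\ell\to\{0,1\}^\ell$ *win on* $r$ if $\mathit{Acc}\big(x,r,\Pi_0(Q_0(x,r)),\Pi_1(Q_1(x,r))\big)$ holds. If $x\in L$, some provers win on every $r$. If $x\notin L$, any provers win on at most a fraction $2^{-|x|}$ of the strings $r$. By padding, we take $\ell$ to be a power of two.
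- **The Sauer–Shelah lemma [13, 14].** If there are no $t$ coordinates on which $Y\subseteq\{0,1\}^\ell$ takes all $2^t$ patterns, then $|Y|\le\sum_{j<t}\binom\ell j\le(\ell+1)^t$.

To store a bit string $v$ of length $h$, we use actions $a_{j,b}$, for $1\le j\le h$ and $b\in\{0,1\}$, and put $\mathsf{code}(v)=\{a_{j,v_j}\mid1\le j\le h\}$. Distinct strings have incomparable codes.

**Theorem 4.** *There is a constant $C_0\geq1$ such that every $L\in\mathrm{NEXPTIME}$ has a polynomial $\rho$ with the following property. Fix any $K$. Given a sufficiently long $x$ and unary integers $2\le m\le|x|^K$ and $d\ge1$, one can compute in polynomial time a formula $\varphi$, of length at most $C_0(m+d)+\rho(|x|)$ and with between $m$ and $m+\rho(|x|)$ primitive actions, such that:*

*(a) If $x\in L$ and $d\le B(k)$, then an antichain prestructure with $k$ fresh actions satisfies $\varphi$.*

*(b) If $x\notin L$, then every prestructure over $Pr(\varphi)$ that satisfies $\varphi$ has an $(m,d)$-chain.*

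*(c) If $d=1$, then an atomic prestructure over $Pr(\varphi)$ satisfies $\varphi$.*

**Proof.** Let $t=\lceil\log m\rceil$. Both $t$ and $\log\ell$ are $O(\log|x|)$, so for long $x$ we have
$$(\ell+1)^{2t}<2^{|x|}.\tag{1}$$

We apply theorem 2 to a circuit with the following inputs.

- $r$ is the random string of the verifier.
- $y=(f,y_0,y_1)$ consists of a bit $f$ and two answers.
- $s=(i,J,\xi)$ consists of a prover $i\in\{0,1\}$, a tuple of positions $J\in\{1,\dots,\ell\}^t$, and a string $\xi\in\{0,1\}^t$.

The *address* of an input is $(i,Q_i(x,r),J)$, written with $h=1+\ell+t\log\ell$ bits. Its *word* is the restriction of $y_i$ to the positions $J$ if $f=0$, and is $\xi$ if $f=1$. Reading the word as a number $\nu<2^t$, and using further actions $c_1,\dots,c_{m-1}$, we define
$$ok=f\vee\mathit{Acc}(x,r,y_0,y_1),$$
$$S(r,y,s)=\mathsf{code}(\text{address})\cup\{c_j\mid1\le j\le\min\{\nu,m-1\}\}.$$

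The formula has $2h+m+1$ actions. All the tests $\nu\ge j$, for $0\le j<2^t$, can be computed together with $O(2^t)=O(m)$ gates. Indeed, each is a conjunction or disjunction of the leading bit of $\nu$ with one such test on the remaining bits. Since $t\le|x|$ by (1), the rest of the circuit, as well as $h$ and $u$, is bounded by a polynomial in $|x|$ that depends only on $L$. This gives the size bounds.

(a) Take provers that always win, and put
$$\sigma(r)=\big(0,\Pi_0(Q_0(x,r)),\Pi_1(Q_1(x,r))\big).$$
This is a strategy under which the address determines the word. So $F(\sigma)$ has at most one member for each address, and it is an antichain. In the prestructure of theorem 2(a), tag the $d$ events of each profile in $F(\sigma)$ with distinct $\lfloor k/2\rfloor$-element sets of fresh actions. Give the two other events empty tags. The result is an antichain prestructure.

(b) Let $\sigma$ be the strategy given by theorem 2(b). Call an address *full* if it occurs with all $2^t$ words among the inputs $(r,\sigma(r),s)$. Since $2^t\ge m$ and $h\ge2$, a full address yields an $(m,d)$-chain. Suppose, for a contradiction, that no address is full.

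Then $f=0$ in every $\sigma(r)$, for otherwise varying $\xi$ would make an address full. So the answers $y_0(r),y_1(r)$ in $\sigma(r)$ are accepted for every $r$. For each prover $i$ and question $Q$, consider the list
$$Y_{i,Q}=\{y_i(r)\mid Q_i(x,r)=Q\}.$$
If it took all patterns on a tuple $J$ of $t$ coordinates, the address $(i,Q,J)$ would be full. Hence $|Y_{i,Q}|\le(\ell+1)^t$.

Choose each $\Pi_i(Q)$ independently and uniformly from $Y_{i,Q}$, and arbitrarily if the list is empty. For every $r$, these provers answer $y_0(r)$ and $y_1(r)$ with probability at least $(\ell+1)^{-2t}$. By averaging, some fixed provers win on at least this fraction of the strings $r$. By (1), this contradicts $x\notin L$.

(c) Any map that always sets $f=1$ is a strategy. For $d=1$, the prestructure of theorem 2(a) has distinct non-empty profiles. ∎

## 5 Time Complexity

We begin with the fixed-vocabulary bound of [7]. It extends to vocabularies of logarithmic size, and is unlikely to extend much further. This step does not need two-prover proofs.

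**Theorem 5.** *Local satisfiability, with the vocabulary as part of the input, is NEXPTIME-complete. For formulae of length $N$, its restriction to $|\Delta|=O(\log N)$ is in PSPACE. If its restriction to $|\Delta|\le(\log N)^{1+\varepsilon}$ is in PSPACE, then $\mathrm{NTIME}(2^{(\log n)^{1+\delta}})\subseteq\mathrm{PSPACE}$ for all $0<\delta<\varepsilon$.*

**Proof.** Guess a family $F$ of non-empty subsets of $\Delta$ in which no set of size at least two is properly contained in another, and apply theorem 1(b) with $d=1$. This takes nondeterministic exponential time. If $|\Delta|=O(\log N)$, then $F$ has polynomial size, and all choices can be tried in polynomial space.

For the lower bounds, let $L$ be accepted in nondeterministic time $2^\lambda$, where $\lambda=\lambda(|x|)\ge\log|x|$ is polynomially bounded and computable in polynomial time. The Cook–Levin construction gives a 3-CNF formula that is satisfiable exactly when $x\in L$. Its clauses and variables have names of $O(\lambda)$ bits, and a clause can be computed from $x$ and its name in polynomial time (see [12, Chapter 20]). We may assume that variable names have a common length of at least two, and that unused clause names denote tautologies.

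Apply theorem 2 with $d=1$ as follows. The string $r$ names a clause, $y$ gives values to its three variable occurrences, and $ok$ says that these values satisfy it. The string $s$ selects an occurrence, say of the variable $v$. The set $S(r,y,s)$ is $\mathsf{code}(v)$ if the selected value is 0, and $\mathsf{code}(v)\cup\{c\}$ if it is 1.

A satisfying assignment gives a strategy for which $F(\sigma)$ is an antichain, and hence a structure over $Pr(\varphi)$. Conversely, by I.2 a structure cannot have both $\mathsf{code}(v)$ and $\mathsf{code}(v)\cup\{c\}$ as profiles. So the strategy obtained from a structure gives each variable a single value, and these values satisfy all clauses.

This reduces $L$ to instances with $O(\lambda)$ actions. A polynomial $\lambda$ gives NEXPTIME-hardness. For the last claim take $\lambda$ of order $(\log|x|)^{1+\delta'}$, with $\delta'$ rational and $\delta<\delta'<\varepsilon$, and add double negations until $N\ge|x|$. ∎

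Next we ask whether $\mathsf{fr}(\varphi)$ can at least be estimated. If an atomic prestructure over $Pr(\varphi)$ satisfies $\varphi$, theorem 3(c) places $\mathsf{fr}(\varphi)$ between $0$ and $\lceil\log n\rceil$. Even the two ends of this range are hard to tell apart.

**Theorem 6.** *Among formulae satisfied by an atomic prestructure over their own $n$ primitive actions, it is NEXPTIME-hard to distinguish $\mathsf{fr}(\varphi)=0$ from $\mathsf{fr}(\varphi)=\lceil\log n\rceil$.*

**Proof.** Apply theorem 4 to a NEXPTIME-complete $L$, with $d=1$ and $m=2^j+1$, where $j$ is least such that $2^j>\rho(|x|)$. By theorem 4(c), the formula is of the stated kind. We have $2^j<m\le n\le2^{j+1}$, so $\lceil\log n\rceil=j+1$. If $x\in L$, then $\mathsf{fr}(\varphi)=0$, because $B(0)=1$. Otherwise theorem 3(c) and (d) give $j<\log m\le\mathsf{fr}(\varphi)\le j+1$. ∎

We come to the main result. Let $k_1\le k_2$ be functions from $\mathbb N$ to $\mathbb N$, computable in time polynomial in their argument. The problem $\mathrm{Gap}(k_1,k_2)$ is to accept a formula $\varphi$ of length $N$ if $\mathsf{fr}(\varphi)\le k_1(N)$, and to reject it if $\mathsf{fr}(\varphi)>k_2(N)$. Either answer is allowed in between. We call it complete for a class if some language in the class solves it, and every language in the class reduces to it in polynomial time using only instances with a prescribed answer. Put
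$$\tau(N)=\log N+\log\min\{N,B(k_1(N))\}.$$

**Theorem 7.** *There is an absolute constant $C_1$ such that:*

*(a) If $k_2(N)\ge\tau(N)+5$ for all large $N$, then $\mathrm{Gap}(k_1,k_2)$ is PSPACE-complete.*

*(b) If $k_2(N)\le\tau(N)-C_1$ for all large $N$, then $\mathrm{Gap}(k_1,k_2)$ is NEXPTIME-complete.*

**Proof.** Inputs of bounded length can be handled by a table, so we ignore them.

(a) Accept exactly when $\mathsf{mult}(\varphi)\le\min\{N,2B(k_1)\}$. By theorem 1(b) this takes polynomial space. If $\mathsf{fr}(\varphi)\le k_1$, then $\varphi$ is accepted, by theorems 1(a) and 3(a). If $\varphi$ is accepted, then $\mathsf{fr}(\varphi)\le\tau+5\le k_2$, by theorem 3(b).

Hardness follows from Ladner's argument [10]. Given a quantified Boolean formula in $p_1,\dots,p_u$, build $\theta_0$ as in theorem 2, with the matrix in place of $\theta_u$. Use the two-diamond form of $\chi_i$ for universal variables and the one-diamond form for existential ones. If the quantified formula is true, a tree whose events have one-element profiles shows that $\mathsf{fr}(\theta_0)=0$. Otherwise no prestructure satisfies $\theta_0$.

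(b) We have $k_1\le2\log N$, so theorem 5 decides in NEXPTIME whether $\mathsf{fr}(\varphi)\le k_1$.

For hardness, apply theorem 4 to a NEXPTIME-complete $L$. We may assume that $\rho(|x|)$ is an integer and is at least $|x|$. Choose
$$N=4\rho(|x|),\qquad m=\Big\lfloor\frac{N}{4C_0}\Big\rfloor,\qquad d=\min\{m,B(k_1(N))\}.$$
The resulting formula has length at most $3N/4$. The operations $\psi\mapsto\neg\neg\psi$ and $\psi\mapsto(\neg p\to(p\to p))\to\psi$ add 2 and 7 nodes, respectively, and change neither the meaning nor the actions. With them we pad the formula to a formula $\varphi$ of length exactly $N$.

If $x\in L$, then $\mathsf{fr}(\varphi)\le k_1(N)$, by theorem 4(a). If $x\notin L$, then theorems 4(b) and 3(d), together with $m\ge N/(8C_0)$, give
$$\mathsf{fr}(\varphi)\ge\log(md)\ge\tau(N)-2\log(8C_0).$$
For $C_1=2\log(8C_0)+1$ this exceeds $k_2(N)$. ∎

**Corollary 1.** *Let $k$ be computable in time polynomial in its argument. Satisfiability of formulae of length $N$ over their own actions and $k(N)$ fresh ones is NEXPTIME-complete if $k(N)\le2\log N-C_1$ for all large $N$. It is PSPACE-complete if $k(N)\ge2\log N+5$ for all large $N$.*

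**Proof.** The problem is $\mathrm{Gap}(k,k)$. The second claim holds because $\tau\le2\log N$. For the first we check that $k\le\tau-C_1$. If $B(k)\ge N$, then $\tau=2\log N$. Otherwise $B(k)\ge2^k/(k+1)$ gives $\tau\ge k+\log N-\log(2\log N+1)$, which is at least $k+C_1$ for large $N$. ∎

The hardness uses only a small part of I.2. A chain of non-empty profiles over $n$ actions has at most $n$ members, and excluding the chains that come close to this length is already enough.

**Corollary 2.** *Let $0<\varepsilon<1$, and let $\mathcal K$ be a class of prestructures that contains all antichain prestructures. Suppose that, for large $n$, no member of $\mathcal K$ over $n$ actions has a chain of more than $n-n^\varepsilon$ distinct profiles. Then it is NEXPTIME-hard to decide whether a member of $\mathcal K$ over $Pr(\varphi)$ satisfies $\varphi$.*

**Proof.** Apply theorem 4 with $d=1$ and $m=(\rho(|x|)+1)^{\lceil1/\varepsilon\rceil}$. Then $n-m\le\rho(|x|)<n^\varepsilon$, so $m>n-n^\varepsilon$. By parts (a) and (b) of that theorem, such a member of $\mathcal K$ exists exactly when $x\in L$. ∎

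Two examples show the phenomenon on a small scale. Over $\{a,b,c\}$, consider
$$\langle a\sqcap b\sqcap\overline c\rangle p\wedge\langle a\sqcap b\sqcap c\rangle p.$$
It needs the profiles $\{a,b\}$ and $\{a,b,c\}$, so no structure over this vocabulary satisfies it. Both terms are atoms, and its tableau in the calculus of [7] consists of one branch, which stays open. The calculus is therefore incomplete for structures satisfying I.1–I.3.

Now consider
$$\langle a\sqcap b\sqcap\overline{c_1}\sqcap\overline{c_2}\rangle\,\langle a\sqcap b\sqcap c_1\sqcap\overline{c_2}\rangle\,\langle a\sqcap b\sqcap c_1\sqcap c_2\rangle p.$$
It has one existential subformula at each level, so its existential degree is 1. It is satisfied by an atomic prestructure over its four actions, and it forces a $(3,1)$-chain. By theorem 3(c) and (d), it needs exactly two fresh actions. Hence [7, Corollary 2] fails under I.1–I.3.

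## 6 Further Remarks

Under I.1–I.3, the PSPACE bounds of [7] describe the two sides of a hard region. On one side are vocabularies with logarithmically many actions in total, where the family of profiles can be stored. On the other are vocabularies with at least $2\log N+5$ fresh actions, where any family of traces can be tagged. In particular, global satisfiability is equivalent to $\mathsf{mult}(\varphi)\le N$, and so it is in PSPACE despite the examples above. With no bound on the actions of the formula and at most $2\log N-C_1$ fresh ones, DPL is as hard as Boolean modal logic.

The hard formulae contain neither deontic predicates nor equations. Those of theorem 6 have only positive boxes and at most two diamonds at each modal depth. So no function of the number of existential subformulae per level bounds the number of fresh actions that a satisfiable formula needs.

There are two ways to bring the calculus and the semantics into agreement. One can replace I.2 by atomicity, and then theorem 1 gives polynomial space uniformly in the vocabulary. Or one can keep I.2 and strengthen the calculus. In that case local validity is coNEXPTIME-complete, by theorem 5. Unless NEXPTIME = coNEXPTIME, no sound and complete calculus with efficiently checkable proofs can then prove all valid formulae with proofs of size $2^{(N+|\Delta|)^{O(1)}}$. We have not determined the complexity inside the window of constant width left by theorem 7.
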